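# Rank Outlives Gaussianity: A Universal Beta Law for Exact Audit Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahnouch and Elaachak showed that exact interpolation of a Gaussian audit of rank $s$, in a population of rank $r$, has minimal unseen risk $\mathsf R_\star/U$ with $U\sim\operatorname{Beta}((r-s)/2,s/2)$. We remove the Gaussian assumption and leave the population geometry, the design and the anchor arbitrary. For independent innovations with a fixed number of bounded moments, $U$ follows the same beta law dilated about its mean by an explicit factor $\vartheta$. The Kolmogorov error is $O(\vartheta^{-1/2}s^{-c})$, uniformly in $1\le s<r$ and in the ambient dimensions. The factor depends on the innovations only through their fourth cumulants, which gives a necessary and sufficient condition for the undilated law. The condition always holds when $r-s=o(r)$. For $s\ge r$, calibrated interpolation is infeasible with high probability, even for discrete innovations. The proof rotates the anchor to a uniformly random direction, where the beta law is automatic, and tracks its distribution along the way.

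## 1 Introduction

A transformation audit records contrasts between inputs that should receive the same score. Editing a linear reader so that all recorded contrasts vanish has a price on unseen inputs. Theorem 1 of Ahnouch and Elaachak (2026) computes that price for audits $T^{1/2}ZA$ with Gaussian $Z$, and finds that the design $A$ enters only through its rank. Their proof uses rotation invariance on both sides of $Z$, and they list Gaussianity among its limitations.

Without that invariance, the audit reduces to a two-sided compression of $Z$. When $T$ is singular and $A$ is an incidence matrix, neither the rows nor the columns of this compression need be independent. The difficulty is greatest when $s$ is close to $r$. There the risk does not concentrate, and it is determined by a few null vectors of a nearly square matrix.

We prove three things. One approximation theorem gives the law of the minimal risk over the whole range $1\le s<r$. A single number, built from fourth cumulants and leverage scores, decides whether the Gaussian answer is asymptotically correct. The infeasibility threshold stays at $s=r$.

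**Positioning.** The closest non-Gaussian results assume independent columns. Nguyen and Vu (2016, Theorem 1.4) show that the normal to $r-1$ vectors with i.i.d. subgaussian entries has asymptotically Gaussian coordinates. For symmetric entries they allow any fixed direction, which corresponds to $s=r-1$ with $T$ and $A$ invertible. Bai, Miao and Pan (2007), Pan and Zhou (2008) and Yang (2020) prove central limit theorems for eigenvector statistics in proportional dimensions. They need fewer moments than we do, and the last two already exhibit a fourth-cumulant term. For two-sided models, Li, Yin and Zheng (2019) and Ren et al. (2026) study linear eigenvalue statistics. Häggblom (2026) studies the least singular value under an invertible deterministic factor. Our contribution is the law of the kernel projection under two arbitrary singular factors, at every codimension and without symmetry.

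Several tools are borrowed. The resolvent estimate in Section 4 is an isotropic local law in the sense of Bloemendal et al. (2014) and Knowles and Yin (2017). We prove the version we need by the cumulant method of Khorunzhy, Khoruzhenko and Pastur (1996) and He, Knowles and Rosenthal (2018). Extra cancellation in odd-order terms also appears in Knowles and Yin (2017). Infinitesimal rotations are familiar from Stein's method (Meckes, 2008), although the law we rotate is not invariant.

## 2 Audits are compressions, not independent samples

Let $T\succeq0$ be a deterministic $d\times d$ matrix of rank $r$, let $A\in\mathbb R^{k\times m}$ be deterministic of rank $s$, and let $a\in\mathbb R^d$ be a unit anchor. The audit and the risk are
$$D_{\rm aud}=T^{1/2}ZA,\qquad \mathsf R(w)=w^\top Tw. \tag{1}$$
The entries $Z_{\alpha j}$ are independent, with mean zero and variance one. They need not be identically distributed. Write $\kappa_l^{\alpha j}$ for their cumulants and $\mu_q=\max_{\alpha,j}\mathbb E|Z_{\alpha j}|^q$. A *calibrated interpolator* is a vector $w$ with $D_{\rm aud}^\top w=0$ and $a^\top w=1$.

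Write $T=V\Lambda V^\top$ with $V^\top V=I_r$ and $\Lambda\succ0$. Let the columns of $L\in\mathbb R^{k\times s}$ be an orthonormal basis of $\operatorname{col}(A)$. Denote the rows of $V$ and $L$ by $x_\alpha$ and $y_j$, and put
$$W=V^\top ZL=\sum_{\alpha,j}Z_{\alpha j}x_\alpha y_j^\top,\qquad \sum_\alpha x_\alpha x_\alpha^\top=I_r,\qquad \sum_jy_jy_j^\top=I_s. \tag{2}$$
The leverage scores $\pi_\alpha=|x_\alpha|^2$ and $\tau_j=|y_j|^2$ are at most one, and they sum to $r$ and $s$ respectively. We write $\hat x=x/|x|$ and omit zero vectors from sums.

Suppose $a\in\operatorname{range}(T)$. Let $b$ be the unit vector along $\Lambda^{-1/2}V^\top a$, and let $P$ project onto $\ker W^\top$. In the variable $z=\Lambda^{1/2}V^\top w$, the risk is $|z|^2$ and interpolation means $W^\top z=0$. As in Ahnouch and Elaachak (2026), Cauchy–Schwarz gives
$$\mathsf R_{\min}:=\min_{D_{\rm aud}^\top w=0,\ a^\top w=1}\mathsf R(w)=\frac{\mathsf R_\star}{U},\qquad U=|Pb|^2,\qquad \mathsf R_\star=(a^\top T^\dagger a)^{-1}. \tag{3}$$
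The problem is infeasible exactly when $U=0$.

Put $K=r-s$. For $1\le s<r$ and a unit vector $u\in\mathbb R^r$, define
$$\Delta(u)=\frac{K}{rs}\sum_{\alpha,j}\kappa_4^{\alpha j}\langle u,x_\alpha\rangle^4\tau_j^2,\qquad \vartheta=\sqrt{1+\Delta(b)/2}. \tag{4}$$
Both $|\Delta|$ and the Lipschitz constant of $\Delta$ on the sphere are at most $CK/r$. Since $\kappa_4^{\alpha j}\ge-2$, we have $\vartheta^2\ge s/r$. Thus $\vartheta$ is bounded below if $s/r$ is, and also if the fourth cumulants stay away from $-2$.

Throughout, multiplicative constants $C$ depend only on moment bounds. Constants in exponents are absolute, and both kinds may change from line to line.

## 3 The universal effective-rank law

**Theorem 1 (Rank-aware law for general innovations).** There are absolute constants $q_0<\infty$ and $c>0$ such that the following holds whenever $\mu_{q_0}<\infty$, with $C$ depending only on $\mu_{q_0}$. Let $a_0=P_{\ker T}a$.

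(i) If $a_0\ne0$, then $a_0/|a_0|^2$ is a calibrated interpolator with zero risk.

(ii) If $a_0=0$ and $1\le s<r$, then $\mathsf R_{\min}=\mathsf R_\star/U$. With $B\sim\operatorname{Beta}(K/2,s/2)$,
$$\sup_x\left|\mathbb P\{U\le x\}-\mathbb P\Big\{\frac Kr+\vartheta\Big(B-\frac Kr\Big)\le x\Big\}\right|\le C\vartheta^{-1/2}s^{-c}. \tag{5}$$

(iii) If $a_0=0$ and $s\ge r$, then with probability at least $1-Cr^{-c}$ there is no calibrated interpolator.

*Proof.* Part (i) is the deterministic observation of Ahnouch and Elaachak: $Ta_0=0$ and $a^\top a_0=|a_0|^2$. For the other parts we may assume that $\min(r,s)$ is large. Proposition 5 below shows that
$$\mathbb P\{\operatorname{rank}W<s\}\le Cs^{-1/20}\qquad(s\le r). \tag{6}$$
Applying this to $r$ columns of $L$ proves (iii).

For (ii), put
$$\sigma^2=\frac{2Ks}{r^3},\qquad X_u=\frac{|Pu|^2-K/r}{\sigma},\qquad \tilde B=\frac{B-K/r}{\sigma}.$$
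Let $\phi_u$ and $\phi_B$ be the characteristic functions of $X_u$ and $\tilde B$. The variable $\tilde B$ is centered with variance $r/(r+2)$. Proposition 7 below gives $c_0\in(0,1/20]$ such that, for unit $u,v$ with $\xi^2(K/r)|u-v|\le2$,
$$\big|\phi_v(\xi)-e^{-\xi^2(\Delta(v)-\Delta(u))/4}\phi_u(\xi)\big|\le C(1+|\xi|)^{C}s^{-c_0}. \tag{7}$$
We will deduce that, for all $\xi$,
$$|\phi_b(\xi)-\phi_B(\vartheta\xi)|\le C(1+|\xi|)^{C}s^{-c_0/4}. \tag{8}$$

*Small codimension and tightness.* If $v$ is uniform on the sphere and $W$ is any fixed matrix of rank $s$, then $|Pv|^2$ has the law of $B$. Average (7) over $v$ and use (6). For $\xi^2K/r\le1$ this gives
$$|\phi_b(\xi)-\phi_B(\xi)|\le C\xi^2K/r+C(1+|\xi|)^Cs^{-c_0}. \tag{9}$$
If $K\le\sqrt s$, then $|\vartheta-1|\le Cs^{-1/2}$. So (8) follows for $|\xi|\le s^{1/4}$, and it is trivial for larger $|\xi|$. For every $K$, (9) and the truncation inequality for characteristic functions give, for $|\xi|\le1$ and $R\ge2$,
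$$|1-\phi_b(\xi)|\le C(\xi^2+s^{-c_0}),\qquad \mathbb P\{|X_b|>R\}\le C(R^{-2}+s^{-c_0}). \tag{10}$$

*Large codimension.* Let $K>\sqrt s$, $t=s^{-c_0/3}$ and $\xi^2t\le1$. Take $v=b\cos t+u'\sin t$, with $u'$ uniform on the unit sphere of $b^\perp$ and independent of $Z$. With $Q=(P-(K/r)I)/\sigma$,
$$X_v=X_b\cos^2t+N_1\sin2t+N_2\sin^2t,\qquad N_1=\langle Qb,u'\rangle,\quad N_2=\langle Qu',u'\rangle .$$
The event $\{\operatorname{rank}W=s,\ |X_b|\le s^{1/8}\}$ has probability $1-O(t^3)$. On it, $\operatorname{tr}Q=0$ and $\|Q\|_F^2=r^2/2$. Conditionally on such a $W$,
$$\mathbb EN_1=0,\qquad \mathbb EN_1^2=\frac{U(1-U)}{(r-1)\sigma^2}=\frac12+O(s^{-1/8}),\qquad \mathbb EN_2=-\frac{X_b}{r-1}.$$
Writing $u'$ as a normalized Gaussian vector shows that $N_1$ and $N_2$ have bounded fourth moments. Put $\ell=1-\cos^4t=2t^2+O(t^4)$. Taylor expansion gives
$$\mathbb E_{u'}\phi_v(\xi)=e^{-\xi^2\ell/2}\phi_b(\xi\cos^2t)+O((1+|\xi|)^4t^3).$$
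By Hölder's inequality, $\Delta(v)-\Delta(b)=-\ell\Delta(b)+O(t\|Vu'\|_4)$. Moreover $\mathbb E\|Vu'\|_4\le Cr^{-1/4}\le Ct^2$. Averaging (7) over $u'$ therefore yields
$$\phi_b(\xi)=e^{-\vartheta^2\xi^2\ell/2}\phi_b(\xi\cos^2t)+O((1+|\xi|)^Ct^3).$$
The function $e^{-\vartheta^2\xi^2/2}$ satisfies this recursion without error. Iterate $\lceil t^{-2}\log s\rceil$ times, which reduces the argument to at most $|\xi|/s$, and apply (10). We obtain
$$|\phi_b(\xi)-e^{-\vartheta^2\xi^2/2}|\le C(1+|\xi|)^Ct\log s.$$
This bound is trivial when $\xi^2t>1$. For Gaussian $Z$ it compares $\phi_B(\xi)$ with $e^{-\xi^2/2}$, so (8) follows.

*Smoothing.* Every interval $I$ satisfies $\mathbb P\{\tilde B\in I\}\le C|I|^{1/2}$. Indeed, for $K\ge2$ the density of $\tilde B$ is log-concave with variance at least $1/2$, and hence bounded. For $K=1$ the density of $B$ is at most $C\sqrt{r/x}$, and $\sigma\asymp1/r$.

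Now squeeze the indicator of a subinterval of $[-R,R]$ between smooth functions with transition width $1/R$. Fourier inversion, (8) and (10) bound the left side of (5) by
$$C\big(R^{C}s^{-c_0/4}+R^{-2}+(\vartheta R)^{-1/2}\big).$$
Take $R$ to be a small power of $s$. ∎

**Corollary 2 (When rank alone determines the law).** Consider any sequence of audits with $a_0=0$, $s<r$, $s\to\infty$ and bounded $\mu_{q_0}$.

(a) The Kolmogorov distance between $U$ and $B$ tends to zero if and only if $\Delta(b)\to0$. Each of the conditions $r-s=o(r)$, $\|Vb\|_4\to0$ and $\sum_j\tau_j^2=o(s)$ is sufficient.

(b) If $K$ is fixed, then $\mathsf R_{\min}/(r\mathsf R_\star)$ converges in law to $1/\chi^2_K$.

(c) If $K\to\infty$, however slowly, then $(K/r)\mathsf R_{\min}/\mathsf R_\star\to1$ in probability. In particular $\mathsf R_{\min}/\mathsf R_\star\to\gamma/(\gamma-1)$ when $r/s\to\gamma>1$.

*Proof.* Pass to a subsequence on which $\vartheta$ converges and $K$ is either constant or divergent. Then $\tilde B$ converges to a standardized chi-square or normal variable. By (8), $X_b$ converges to $\lim\vartheta$ times that variable. The first limit is continuous with variance one, which gives (a). For fixed $K$ we have $\vartheta\to1$ and $rB\Rightarrow\chi^2_K$, which gives (b). Part (c) follows from (10), because $\sigma r/K\le\sqrt{2/K}$. ∎

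Designs of equal rank can therefore have different laws. Let $A$ be the incidence matrix of disjoint connected orbits with $n$ states each. Then $\tau_j=1-1/n$, and i.i.d. innovations give
$$\Delta(b)=\kappa_4\,(1-s/r)(1-1/n)\,\|Vb\|_4^4 .$$
Take random signs, $T=I$, a coordinate anchor and $s=r/2$. The variance factor $\vartheta^2$ is then $3/4$ for two-state orbits and tends to $1/2$ for large orbits.

## 4 From resolvent bounds to full rank

We approximate $P$ by a resolvent. All estimates must be uniform in $d$, $k$ and $r/s$, so we work with moments and take no union bounds over coordinates. In this section $2\le s\le r$.

### 4.1 The regularized projection

Write $X\prec Y$, for deterministic $Y$, if for every $q\ge1$ and $\epsilon>0$ we have $\|X\|_{L^q}\le Cs^\epsilon Y$. Here $C$ depends only on $q$, $\epsilon$ and $\mu_{q'}$ for some $q'=q'(q,\epsilon)$. The relation is preserved by bounded products and by arbitrary sums of uniformly dominated terms. Theorem 1 uses finitely many pairs $(q,\epsilon)$, and these determine $q_0$.

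For a centered scalar variable $z$, the cumulant expansion reads
$$\mathbb E[zf(z)]=\sum_{l=1}^{n-1}\frac{\kappa_{l+1}}{l!}\mathbb Ef^{(l)}(z)+O\Big(\mathbb E\big[(1+|z|)^{n+1}\sup_t|f^{(n)}(t)|\big]\Big), \tag{11}$$
where $t$ ranges between $0$ and $z$. It is exact for polynomials of degree below $n$, and follows in general from Taylor's formula at zero.

For $s^{-11/10}\le\zeta\le1/2$, put
$$h=\sqrt{\frac{1-\zeta}{r}},\quad \nu=K+s\zeta,\quad p=\frac\nu r=1-sh^2,\quad \lambda=\frac{p\zeta}{h^2}=\frac{\nu\zeta}{1-\zeta},\quad \psi=\nu^{-1/2}.$$
Note that $p\ge\zeta$ and $h\le\psi$. On $\mathbb R^r\oplus\mathbb R^s$, define $J=\operatorname{diag}(I,-I)$ and
$$G=\begin{pmatrix}p&hW\\hW^\top&-\zeta\end{pmatrix}^{-1}.$$
Its blocks are
$$G^{11}=\frac\lambda p(WW^\top+\lambda)^{-1},\quad G^{22}=-\frac\lambda\zeta(W^\top W+\lambda)^{-1},\quad G^{12}=\frac1hW(W^\top W+\lambda)^{-1}. \tag{12}$$

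A *test vector* is a deterministic unit vector lying in one of the two summands. Write $G_{uv}=\langle u,Gv\rangle$. A bound such as $G\prec M$ means $G_{uv}\prec M$ uniformly over test vectors. From $JG^{-1}+G^{-1}J=2\operatorname{diag}(p,\zeta)$ we get $\|G\|\le1/\zeta\le s^2$ and, for a test vector $w$,
$$p|(Gw)_1|^2+\zeta|(Gw)_2|^2=|G_{ww}|. \tag{13}$$
Let $D_{x,y}$ denote the derivative with respect to $W$ in the direction $xy^\top$. Then
$$D_{x,y}G=-hG(xy^\top+yx^\top)G. \tag{14}$$

To control the remainder in (11), let $G^t$ be $G$ with $Z_{\alpha j}$ replaced by $Z_{\alpha j}-t$. If $G\prec M$ with $1\le M\le s^{1/10}$, then
$$\sup_{|t|\le|Z_{\alpha j}|}|G^t_{uv}-G_{uv}|\prec hM^2. \tag{15}$$
Indeed, with $E=x_\alpha y_j^\top+y_jx_\alpha^\top$,
$$G^t=\sum_{l=0}^8(th)^lG(EG)^l+(th)^9G^t(EG)^9,$$
and the last term is $\prec s^2(hM)^9\le hM$.

### 4.2 An isotropic law in arbitrary dimensions

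**Lemma 3 (Self-consistent equations).** Let $1\le M\le s^{1/10}$, $h\le\varphi\le\theta\le1$ and $\bar\theta=\max(\theta^2,\varphi)$. Suppose that $G-J\prec M\theta$, and that $h|(Gw)_1|\prec M\varphi$ for all test vectors $w$. Then, for test vectors $u\in\mathbb R^s$ and $v$,
$$\mathcal E:=\langle u,v\rangle+\gamma G_{uv}\prec M^{14}\varphi^{1/3}\bar\theta^{2/3},\qquad \gamma=\zeta+h^2\operatorname{tr}G^{11}.$$
If instead $h|(Gw)_2|\prec M\varphi$, the same bound holds for $u\in\mathbb R^r$, with $\gamma$ replaced by $\gamma'=-p+h^2\operatorname{tr}G^{22}$.

*Proof.* We use the dimensions only through $r,s\le h^{-2}$, so the two statements have the same proof. Put $\Theta=\varphi^{1/3}\bar\theta^{2/3}$. Since $\mathcal E\prec M^2$, we may assume $M^{12}\Theta\le1$. The identity $G^{-1}G=I$ gives
$$\mathcal E=h\sum_{\alpha,j}Z_{\alpha j}\langle u,y_j\rangle G_{x_\alpha v}+h^2\operatorname{tr}G^{11}\,G_{uv}.$$
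Multiply by $\mathcal E^{2q-1}$ and apply (11) to each $Z_{\alpha j}$. Say that a resulting term has $n$ *hits* if $n$ copies of $\mathcal E$ are differentiated. We show that, after one cancellation, its summed coefficient is $\prec(M^{12}\Theta)^{n+1}$.

Let $\partial=h^{-1}D_{\hat x,\hat y}$ for test vectors $\hat x\in\mathbb R^r$ and $\hat y\in\mathbb R^s$. For $l\ge1$, each term of $\partial^l\gamma$ contains a factor $h^2\langle(Gw)_1,(Gw')_1\rangle$. Hence $\partial^l\gamma\prec M^{l+1}\varphi^2$.

*One derivative.* Summing over $j$ gives $h\sum_\alpha D_{x_\alpha,u}(G_{x_\alpha v}\mathcal E^{2q-1})$. The coefficient with no hit is
$$-h^2\operatorname{tr}G^{11}\,G_{uv}-h^2\langle(Gu)_1,(Gv)_1\rangle.$$
Its first part cancels and its second is $\prec M^2\varphi^2$. By (14) and Cauchy–Schwarz in $\alpha$, the coefficient with one hit is $\prec M^4\varphi^2$.

*More derivatives.* Let $l\ge2$, $\hat x=\hat x_\alpha$ and $\hat y=\hat y_j$. A coefficient with $l$ derivatives and $n$ hits is at most
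$$Ch^{l-2}\sum_{\alpha,j}(h^2\pi_\alpha)(h\tau_j|\langle u,y_j\rangle|)\,|H|,\qquad H=\partial^{l_0}G_{\hat xv}\prod_{i=1}^n\partial^{l_i}\mathcal E,$$
where $l_0+\dots+l_n=l$ and $l_i\ge1$ for $i\ge1$. Each of the two weights has total mass at most one. Put
$$\theta_\alpha=\theta+|\langle\hat x,v\rangle|,\qquad \theta_j'=\theta+|\langle\hat y,u\rangle|+|\langle\hat y,v\rangle|,\qquad R=\varphi+|G_{\hat xu}|+|G_{\hat xv}|+|G_{\hat x\hat y}|.$$
By (2) and the hypotheses,
$$\sum_\alpha h^2\pi_\alpha R^2\prec M^2\varphi^2,\qquad \sum_\alpha h^2\pi_\alpha\theta_\alpha^4\le C\bar\theta^2,\qquad \sum_jh\tau_j|\langle u,y_j\rangle|\theta_j'^2\le C\bar\theta. \tag{16}$$

Suppress powers of $M$ for the moment. A derivative of $G_{uv}$ is a sum of products of entries of $G$. In each product, the entry containing $u$ is $\prec\theta'_j$ and the entry containing $v$ is $\prec\theta_\alpha+\theta_j'$. It follows that
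$$\partial^{l_i}\mathcal E\prec\theta'_j(\theta_\alpha+\theta'_j),\qquad \partial^{l_0}G_{\hat xv}\prec\theta_\alpha+\theta'_j .$$
The formula
$$\partial\mathcal E=-\gamma(G_{u\hat x}G_{\hat yv}+G_{u\hat y}G_{\hat xv})+G_{uv}\,\partial\gamma$$
also gives $\partial\mathcal E\prec\theta_\alpha\theta'_j$ and $\partial\mathcal E/R\prec\theta_j'$. These estimates yield the following table. Its last column uses (16), with Cauchy–Schwarz in $\alpha$ when $R$ is present.

| case | pointwise bound | summed coefficient |
|---|---|---|
| $n=l$ | $H/R\prec\theta_\alpha^2\theta_j'^2$ | $\varphi^{l-1}\bar\theta^2\le\Theta^{l+1}$ |
| $n=l-1$ | $H/R\prec\theta_j'(\theta_\alpha+\theta_j')$ | $\varphi^{l-1}\bar\theta\le\Theta^{l}$ |
| $1\le n\le l-2$ | $H\prec\theta_j'(\theta_\alpha+\theta_j')$ | $\varphi^{l-2}\bar\theta\le\Theta^{l-1}$ |
| $n=0,\ l\ge3$ | $H\prec1$ | $\varphi^{l-2}\le\Theta^{l-2}$ |
| $n=0,\ l=2$ | $H/R\prec1$ | $\varphi\le\Theta$ |

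In the first two rows, the factor $R$ comes from $G_{\hat xv}$ if $l_0=0$, and from a factor $\partial\mathcal E$ if $l_0=1$. In the last row $\hat x$ occurs three times, so some entry contains it exactly once.

Each row has the form $\Theta^N$ with $N\ge n+1$ and $l\le3N$. The suppressed factor is at most $M^{3l+2}\le M^{12N}$. This proves the claimed bound on the coefficients.

By (15), the remainder with $l$ derivatives is $\prec h^{l-2}M^{l+4q}$. Since $M\le h^{-1/5}$, this is at most $h^{2q}\le\Theta^{2q}$ once $l=l(q)$ is large. Hölder's inequality now gives
$$\|\mathcal E\|_{2q}^{2q}\le Cs^\epsilon\sum_{n=0}^{2q-1}(M^{12}\Theta)^{n+1}\|\mathcal E\|_{2q}^{2q-1-n}.$$
Hence $\mathcal E\prec M^{12}\Theta$. ∎

**Proposition 4 (Isotropic law).** There is an absolute $C_0$ such that, for $1\le M\le s^{1/10}$ and $1/(sM)\le\zeta\le1/2$,
$$G\prec M,\qquad G-J\prec M^{C_0}\psi .$$

*Proof.* We first prove that, for every admissible $\zeta$ and $M$,
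$$G\prec M\quad\Longrightarrow\quad G-J\prec M^{C_0}\psi. \tag{17}$$
We may assume $\psi\le1$. Suppose $G-J\prec M\theta$ with $\psi\le\theta\le1$, and put $\bar\theta=\max(\theta^2,\psi)$. By (13), the first part of Lemma 3 applies with $\varphi=\psi$. Its error is $\varepsilon_1=M^{14}\psi^{1/3}\bar\theta^{2/3}$.

Let $g=-\operatorname{tr}G^{22}/s\ge0$. Averaging over $u=v$ in an orthonormal basis gives $1-\gamma g\prec\varepsilon_1$. By (12), $p\operatorname{tr}G^{11}=K+s\zeta g$. Thus $\gamma-1=\beta(g-1)$ with $\beta=(1-\zeta)s\zeta/\nu\in[0,1]$, and
$$\gamma g-1=(g-1)(1+\beta g).$$
So $g-1$ and $\gamma-1$ are $\prec\varepsilon_1$. Consequently $(G-J)_{uv}\prec M\varepsilon_1$ whenever $u\in\mathbb R^s$.

Summing squares over a basis of $\mathbb R^s$ gives $h|(Gw)_2|\prec M\min(\theta,\varepsilon_1)$. The second part of Lemma 3 therefore applies with $\varphi=\min(\theta,\varepsilon_1)$. Also $\gamma'+1=(1-p)(1-g)\prec\varepsilon_1$. In all blocks, then, $\theta$ can be replaced by
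$$\min\{1,\ M^C\psi^{1/9}\max(\theta^2,\psi)^{8/9}\}.$$
Starting from $\theta=1$, the successive exponents of $\psi$ are $1/9$, $25/81$, $481/729$ and $1$. This proves (17).

Next compare $\zeta$ with $\zeta_0\in[\zeta,M\zeta]$, marking quantities at $\zeta_0$ by a subscript $0$. We have $\lambda\le\lambda_0$, $p_0\le Mp$ and $h_0\le h$. By (12),
$$0\preceq G^{11}\preceq MG_0^{11},\qquad 0\preceq-G^{22}\preceq-MG_0^{22}.$$
For the mixed block, use the singular value decomposition, the identity $h\sqrt\lambda=\sqrt{p\zeta}$, and
$$0\le\frac{\sqrt e}{e+\lambda}-\frac{\sqrt e}{e+\lambda_0}\le\frac1{2\sqrt\lambda}\,\frac{\lambda_0}{e+\lambda_0}\qquad(e\ge0).$$
Cauchy–Schwarz then gives $|G_{uv}|\le|G_{0,uv}|+M|G_{0,uu}G_{0,vv}|^{1/2}$. Thus $G_0\prec1$ implies $G\prec M$.

Fix a small $\epsilon>0$. At $\zeta=1/2$ we have $\|G\|\le2$. Decrease $\zeta$ by factors of at most $s^{\epsilon/(2C_0)}$. While $\zeta\ge s^{\epsilon-1}$ we have $\psi\le s^{-\epsilon/2}$, so (17) restores $G\prec1$ after each of these boundedly many steps. One more comparison gives $G\prec s^\epsilon$ for $\zeta\ge1/s$. Since $\epsilon$ is arbitrary, $G\prec1$ in that range. A last comparison and (17) finish the proof. ∎

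### 4.3 Small singular values

**Proposition 5 (Full rank and removal of the ridge).** The bound (6) holds. Moreover, let $K\ge1$ and $\zeta=1/(sM)$ with $1\le M\le s^{1/10}$. There is an event $\mathcal A$ of probability at least $1-CM^{-1/8}$ such that, for deterministic unit $u\in\mathbb R^r$,
$$\mathbf 1_{\mathcal A}\,(pG_{uu}-|Pu|^2)\prec M^{-1/2}\sigma .$$

*Proof.* Let $e_1\le\dots\le e_s$ be the eigenvalues of $W^\top W$, and put $S_n=\sum_i(\lambda/(e_i+\lambda))^n$. Apply (11), keeping only the variance term, to
$$s-S_1=h\sum_{\alpha,j} Z_{\alpha j}G_{x_\alpha y_j}.$$
By Proposition 4 and (15), the remainder is $\prec h^3rs\cdot s^{3/10}\le s^{4/5}$ for every admissible $\zeta$. By (12), the variance term is
$$-h^2\,\mathbb E\big[\operatorname{tr}G^{11}\operatorname{tr}G^{22}+\|G^{12}\|_F^2\big]=\lambda^{-1}\mathbb E\big[(K+S_1)S_1-S_1+S_2\big].$$
Therefore
$$\mathbb E\big[(K-1)S_1+S_1^2+S_2\big]\le C\lambda s. \tag{18}$$

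Let $K\ge1$ and $\zeta=1/(sM)$. Then $K/(sM)\le\lambda\le4K/(sM)$. So (18) gives $\mathbb ES_1\le CM^{-1/2}$, by the term $S_1^2$ if $K=1$ and by the term $(K-1)S_1$ otherwise. Since $e_1\le\lambda$ forces $S_1\ge1/2$,
$$\mathbb P\{e_1\le K/(sM)\}\le CM^{-1/2}. \tag{19}$$
Taking $M=s^{1/10}$ gives (6).

Let $K=0$ and put $g(\lambda)=\mathbb ES_1$. Since $\lambda g'=\mathbb E(S_1-S_2)$ and $S_1^2\ge S_2$, (18) implies $g-2\lambda g'\le C\lambda s$. Equivalently,
$$(g/\sqrt\lambda)'\ge-Cs/\sqrt\lambda.$$
At $\zeta=1/s$ we have $\lambda\asymp1/s$, and (18) gives $g^2-g\le C$. Integrating downward from that point yields $g(\lambda)\le C\sqrt{\lambda s}$. At $\zeta=s^{-11/10}$ we conclude that $\mathbb P\{e_1=0\}\le g\le Cs^{-1/10}$.

For the last assertion take $\mathcal A=\{e_1>K/(sM^{1/4})\}$, whose probability is controlled by (19). Mark quantities at $\zeta=1/s$ by a star. On $\mathcal A$,
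$$\frac{\lambda}{e_i+\lambda}\le25\lambda M^{1/2}\frac{e_i}{(e_i+\lambda_*)^2}.$$
By (12) and Proposition 4, on $\mathcal A$ we have
$$0\le pG_{uu}-|Pu|^2\le25\lambda M^{1/2}h_*^2|(G_*u)_2|^2\prec\frac{K}{sM}\,M^{1/2}\,\frac1r\,\frac sK=\frac{M^{-1/2}}r .$$
Finally, $Ks\ge r/2$ gives $\sigma\ge1/r$. ∎

## 5 Rotating the anchor

It remains to prove (7). Let $K\ge1$ and $\zeta=1/(sM)$ with $1\le M\le s^{1/10}$. Put
$$Y=\frac{pG_{uu}-K/r}{\sigma},\qquad f=e^{\mathrm i\xi Y},\qquad \chi=\frac p\sigma,\qquad \delta=s^{-1/2},\qquad \rho=\frac h\psi .$$
From $K\le\nu\le2K$ and $Ks\ge r/2$ we get
$$\chi h\psi\le\delta,\qquad h\le\delta,\qquad \delta/2\le\rho\le1 . \tag{20}$$
In this section, $\prec$ also absorbs a fixed absolute power of $M(1+|\xi|)$. Thus $G-J\prec\psi$. By (15), the same bound holds for the perturbed matrices in cumulant remainders.

### 5.1 The variance term cancels

Let $F(W,u)$ be smooth with bounded derivatives, and suppose $F(OW,Ou)=F(W,u)$ for all orthogonal $O$. For orthonormal $u,u'$, put $\Omega=u'u^\top-uu'^\top$ and $u_t=e^{t\Omega}u$. Invariance gives
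$$\frac d{dt}\mathbb EF(W,u_t)=-\sum_{\alpha,j}\mathbb E\big[Z_{\alpha j}D_{\Omega x_\alpha,y_j}F(W,u_t)\big]. \tag{21}$$
Expand the right side by (11). The variance term vanishes, because $\sum_\alpha D_{x_\alpha,y_j}D_{\Omega x_\alpha,y_j}F$ is the trace of a symmetric matrix times $\Omega$. Only cumulants of order three and higher remain. The same argument applies to rotations of $\mathbb R^s$.

### 5.2 Odd observables are small on average

For bounded $K$, a direct estimate of the third-cumulant term does not tend to zero. A second rotation, acting on the design side, supplies the missing factor.

**Lemma 6 (Odd observables).** Let $K\le s$. Let $F(W,v)$ be $f$ times a product of boundedly many entries $G_{ww'}$. Suppose that exactly three of the arguments equal the unit vector $v\in\mathbb R^s$, and that the others are fixed unit vectors of $\mathbb R^r$. Then
$$\frac1s\sum_j\tau_j\,|\mathbb EF(W,\hat y_j)|\prec K^2\delta .$$

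*Proof.* Independently of $Z$, draw $v=\hat y_j$ with probability $\tau_j/s$. Then draw $v'$ uniformly from the unit sphere of $v^\perp$. Both vectors have second-moment matrix $I/s$. Let $\Omega=v'v^\top-vv'^\top$ and $v_t=e^{t\Omega}v$.

The function $F$ is odd in $v$, and $F(WO^\top,Ov)=F(W,v)$. With expectations over $Z$ only,
$$2|\mathbb EF(W,v)|\le\int_0^\pi\Big|\frac d{dt}\mathbb EF(W,v_t)\Big|\,dt .$$
Expand the right-sided version of (21) through the third cumulant. Since $\chi\le2\sqrt K$, each derivative in a unit direction costs at most $h\sqrt K$. The remainder is therefore
$$\prec K^2h^4\sum_\alpha\pi_\alpha^2\sum_i|\Omega y_i|\tau_i^{3/2}\le CK^2h^4r\sqrt s\le CK^2\delta .$$

The third-cumulant term is a constant times the expectation of
$$\sum_{\alpha,i}\kappa_3^{\alpha i}D_{x_\alpha,y_i}^2D_{x_\alpha,\Omega y_i}F(W,v_t).$$
Substitute $\Omega y_i=\langle v,y_i\rangle v'-\langle v',y_i\rangle v$. This gives boundedly many expressions of the form
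$$h^3\sum_\alpha\pi_\alpha^{3/2}\,\Gamma_\alpha\sum_i\kappa_3^{\alpha i}\langle w,y_i\rangle H_i,\qquad w\in\{v,v'\}.$$
Here $\Gamma_\alpha\prec K^{3/2}$ does not depend on $i$, and $H_i$ is either $G_{y_iy_i}$ or $G_{w_1y_i}G_{w_2y_i}$. Each of $w_1,w_2$ is either a unit vector of $\mathbb R^r$ not depending on $(v,v')$, or one of $v,v',v_t$.

For an argument $w_l$ of the second kind, write $G_{w_ly_i}=-\langle Sw_l,Sy_i\rangle$ with $S=(-G^{22})^{1/2}$, and note that $|Sw_l|\prec1$. The inner sum is then bounded by a factor $\prec1$ times $\|\sum_i\langle w,y_i\rangle m_i\|$. Here $m_i$ is $\kappa_3^{\alpha i}$ times $H_i$, $G_{w_1y_i}Sy_i$ or $Sy_i\otimes Sy_i$, according as zero, one or two arguments are of the second kind.

The $m_i$ do not depend on $(v,v')$, and their Euclidean norms are $\prec\tau_i$. The Gram matrix of the $y_i$ is a projection, so
$$\mathbb E_{v,v'}\Big\|\sum_i\langle w,y_i\rangle m_i\Big\|^2=\frac1s\sum_{i,i'}\langle y_i,y_{i'}\rangle\langle m_i,m_{i'}\rangle\le\frac1s\sum_i\|m_i\|^2\prec1 .$$
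By Cauchy–Schwarz in $(Z,v,v')$, the mean absolute value of the third-cumulant term is $\prec K^{3/2}h^3r\le K^{3/2}\delta$. ∎

### 5.3 Only the fourth cumulant remains

**Proposition 7 (Transport between anchors).** For some absolute $c_0>0$, (7) holds for all unit $u,v\in\mathbb R^r$ with $\xi^2(K/r)|u-v|\le2$.

*Proof.* We first show that, along any unit-speed great circle $u_t$,
$$\frac d{dt}\mathbb Ef+\frac{\xi^2}4\Big(\frac d{dt}\Delta(u_t)\Big)\mathbb Ef\prec s^{-1/16}. \tag{22}$$
Fix $t$, and write $u=u_t$ and $u'=\dot u_t$. Put
$$\beta_\alpha=\langle u,x_\alpha\rangle,\qquad \beta_\alpha'=\langle u',x_\alpha\rangle,\qquad z_\alpha=\Omega x_\alpha=\beta_\alpha u'-\beta_\alpha'u,\qquad \psi_\alpha=\psi+|\langle u,\hat x_\alpha\rangle|.$$
Let $D=D_{\hat x_\alpha,\hat y_j}$ and $D'=D_{\hat z_\alpha,\hat y_j}$. Expand (21) through the fourth cumulant. The term of order $n\in\{3,4\}$ is
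$$-\frac1{(n-1)!}\sum_{\alpha,j}\kappa_n^{\alpha j}\,|z_\alpha|\,\pi_\alpha^{(n-1)/2}\tau_j^{n/2}\;\mathbb E\,D^{n-1}D'f .$$
The remainder obeys the absolute bounds given below for $n=5$.

Write $\Sigma[g]=\sum_\alpha|z_\alpha|\pi_\alpha g_\alpha$. Since $\sum|z_\alpha|^2=2$ and $\sum\beta_\alpha^2=1$, Cauchy–Schwarz gives
$$\Sigma[1]\le C/h,\qquad \Sigma[\psi_\alpha]\le C/\rho,\qquad \Sigma[\psi_\alpha^2]\le C(1+\psi/\rho). \tag{23}$$
Summing absolute values over $j$ costs at most $s=\delta^{-2}$.

By (14), a derivative of $Y$ of order $l$ is $\chi h^l$ times a signed sum of products of $l+1$ entries. The two end entries contain $u$, and
$$G_{u\hat y_j}\prec\psi,\qquad G_{u\hat x_\alpha}\prec\psi_\alpha,\qquad G_{u\hat z_\alpha}\prec1.$$
At most one end contains $\hat z_\alpha$. Hence (20) gives
$$DY\prec\delta\psi_\alpha,\qquad D'Y\prec\delta,\qquad D^lY,\ D^{l-1}D'Y\prec\delta^{l-1}\rho\psi_\alpha\quad(2\le l\le5). \tag{24}$$

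By the chain rule, $D^{n-1}D'f$ is a sum over partitions of the $n$ derivatives. By (23) and (24), the partition into singletons contributes
$$\prec\delta^{n-2}\Sigma[\psi_\alpha^2]\le C\delta^{n-3}(\delta+\psi).$$
A partition with $n_2\ge1$ blocks of size at least two contributes
$$\prec\delta^{n-n_2-2}\rho\,\Sigma[\psi_\alpha]\le C\delta^{n-n_2-2}.$$
So all terms with $n\ge4$ are $\prec\delta$, except the three partitions of four derivatives into two pairs.

*Two pairs.* By (14) and $G-J\prec\psi$,
$$D^2Y+2\chi h^2\langle u,\hat x_\alpha\rangle^2\prec\chi h^2\psi\psi_\alpha,\qquad DD'Y+2\chi h^2\langle u,\hat x_\alpha\rangle\langle u,\hat z_\alpha\rangle\prec\chi h^2\psi .$$
Replacing the product by its leading term has total cost $\prec s\chi^2h^4\psi\,\Sigma[\psi_\alpha]\le Ch$. Since $\langle u,z_\alpha\rangle=-\beta_\alpha'$, the leading contribution is
$$-2\xi^2\chi^2h^4\sum_{\alpha,j}\kappa_4^{\alpha j}\tau_j^2\beta_\alpha^3\beta_\alpha'\;\mathbb Ef=-\frac{\xi^2}4\,\frac{\nu^2(1-\zeta)^2}{K^2}\Big(\frac d{dt}\Delta(u_t)\Big)\mathbb Ef .$$
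The factor $\nu^2(1-\zeta)^2/K^2$ is $1+O(1/K+1/s)$, and the derivative of $\Delta$ is $O(K/r)$. Replacing the factor by one therefore costs $O(\xi^2/s)$.

*Order three.* The singleton partition contributes $\prec\psi+\delta$. For the other partitions, fix $\alpha$ and expand into products of entries. After the weight $\tau_j^{3/2}$ is absorbed, the entries that depend on $j$ form either
$$G_{w_1y_j}G_{w_2y_j}G_{w_3y_j}\qquad\text{or}\qquad G_{y_jy_j}G_{w_1y_j},\qquad w_i\in\{u,\hat x_\alpha,\hat z_\alpha\}.$$
In the first case the sum over $j$ is $\prec s\psi^3$. In the second, put $\bar y=\sum_j\kappa_3^{\alpha j}\tau_jy_j$. This vector is deterministic and $|\bar y|\le C\sqrt s$. Hence
$$\sum_j\kappa_3^{\alpha j}G_{y_jy_j}G_{w_1y_j}=-G_{w_1\bar y}+\sum_j\kappa_3^{\alpha j}(G_{y_jy_j}+\tau_j)G_{w_1y_j}\prec s\psi(\delta+\psi).$$
The term $D^2D'Y$ thus contributes
$$\prec\chi h^3s\psi(\delta+\psi)\,\Sigma[1]\le C(\delta+\psi).$$
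In $D^2Y\,D'Y$ and $DD'Y\,DY$, a product of the second type also contains $G_{u\hat x_\alpha}\prec\psi_\alpha$. A product of the first type has a spare factor $\psi\le\psi_\alpha$. These terms contribute
$$\prec\chi^2h^3s\psi(\delta+\psi)\,\Sigma[\psi_\alpha]\le C(\delta+\psi).$$
The whole third-order term is therefore $\prec s^{-1/16}$ when $K\ge s^{1/8}$.

Suppose instead that $K<s^{1/8}$. For fixed $\alpha$, the function $D^2D'f$ is a combination of boundedly many observables from Lemma 6, evaluated at $\hat y_j$, with coefficients $\prec h^3K^{3/2}$. The third-order term is then
$$\prec h^3K^{3/2}\cdot sK^2\delta\cdot\Sigma[1]\le CK^{7/2}\delta\le Cs^{-1/16}.$$
This proves (22).

*Integration.* Take $M=s^{c'}$, with $c'>0$ so small that the absorbed power of $M$ is at most $s^{1/32}$. Integrate (22) along a shortest arc from $u$ to $v$. The integrating factor $e^{\xi^2(\Delta(u_t)-\Delta(u))/4}$ is bounded above and below, because $\xi^2(K/r)|u-v|\le2$. This proves (7) with $Y$ in place of $X_u$. Finally, Proposition 5 gives, at either endpoint,
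$$|\mathbb Ef-\phi_u(\xi)|\le C(1+|\xi|)M^{-1/8}.\qquad∎$$

## 6 Limitations and conclusion

Some features of the Gaussian theorem cannot be kept. For random signs with $T=I$, $A=I$ and a coordinate anchor, two columns can differ only in the anchor coordinate. So $U=0$ has positive probability when $s\ge2$, and the Gaussian formula for the mean risk fails. All columns can also coincide, so infeasibility for $s\ge r\ge2$ is not almost sure. With a single column whose entries have an atom at zero, $U$ keeps an atom at one as $r\to\infty$. The error in (5) therefore cannot vanish with $r$ alone.

Other restrictions come from the method. We have not optimized $q_0$ or $c$, the latent innovations must be independent, and the design is fixed before they are drawn.

Within this model, rank determines the infeasibility threshold, the leading order of the risk, and its whole limiting law when $r-s=o(r)$. Elsewhere the innovations and the design leave one further trace, the variance factor $1+\Delta(b)/2$.
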